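# Identification of nonparametric spatial weights under unknown heteroskedasticity: a sharp radius for the matrix exponential specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When spatial weights are an unknown function of distance and the innovation variances are also unknown, moment estimators must recover the disturbance weights from a covariance matrix. We determine when this is possible. In the matrix exponential spatial specification, weights of spectral norm at most $r$ are globally identified for every number of units if and only if $r\le r_*\approx1.5204$, the positive root of $\sinh r\,(\cosh r-1)=2r$. Above $r_*$, two smooth distance functions can generate the same Gaussian panel. Below $r_*$, a dimension-free inequality yields a consistent estimator under two-way fixed effects, with variances that change freely over units and time. Among all monotone matrix-function operators, only the spatial autoregression and the spatial moving average are identified on their whole domain.

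*JEL classification:* C14, C21, C23

*Keywords:* Unknown spatial weights, Matrix exponential spatial specification, Unknown heteroskedasticity, Global identification

## 1. Introduction

This paper studies global identification of the disturbance weights in spatial dynamic panel data (SDPD) models whose weights are unknown functions of distance. Such weights go back to Pinkse, Slade and Brett (2002); see also Sun (2016). Gupta, Qu and Zhang (2026) bring them into the disturbance equation. They let them act through either a spatial autoregression (SAR) or a matrix exponential spatial specification (MESS), and they allow unknown heteroskedasticity. Disturbance weights do not enter the conditional mean, so they are estimated from quadratic moments, as in Kelejian and Prucha (2010) and Lin and Lee (2010). Their identification is maintained through a high-level rank condition. We ask whether they are in fact identified.

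A distance function produces a symmetric matrix $G$ with zero diagonal, and the variances form a diagonal matrix $\Sigma$. Together these have $n(n+1)/2$ entries, exactly as many as a covariance matrix. For the MESS, the question is whether
$$(G,\Sigma)\longmapsto e^{-G}\Sigma e^{-G}$$
is one-to-one. The MESS of LeSage and Pace (2007) is valued because it needs no restriction on its parameter space (Debarsy, Jin and Lee, 2015; Yang et al., 2023). We find that with unknown weights it does need one, and we find the exact restriction on the spectral norm.

The closest earlier result is due to Bhattacharjee and Jensen-Butler (2013), who show that symmetry identifies the weights in a SAR error model. De Paula, Rasul and Souza (2025) identify unknown networks from the conditional mean. In matrix analysis, the decomposition of Mostow (1955) writes every positive definite matrix uniquely as $\Delta e^{G}\Delta$, with $\Delta$ positive diagonal and $G$ as above; see Bisson and Pennec (2025). The correlation parametrization of Archakov and Hansen (2021) is likewise a global bijection. In both, the scale factors stand outside the exponential. In a spatial model they stand inside, and uniqueness turns out to fail.

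We go beyond this work in three respects. First, we obtain the exact identification radius of the MESS, with a quantitative bound that involves neither the variances nor, in its leading constant, the dimension. Second, we prove a converse to the SAR result. Apart from the SAR and the spatial moving average (SMA), every monotone matrix function fails to be identified somewhere on its domain. Third, we show that the radius separates consistent estimation from impossibility in the SDPD model.

Section 2 sets up the model, Section 3 gives the identification theorems, Section 4 treats estimation, and Section 5 concludes. Definitions, key lemmas and proofs are in the appendix.

*Notation.* We write $\|H\|$, $\|H\|_{\rm sp}$ and $\|H\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle H,\tilde H\rangle=\operatorname{tr}(H'\tilde H)$. The vector of diagonal entries is $\operatorname{diag}(H)$, and $\operatorname{Diag}(x)$ is the diagonal matrix formed from $x$. A matrix is *hollow* if its diagonal is zero. The vector of ones is $l_n$, and $J_n=I_n-l_nl_n'/n$.

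## 2. Model specification

For $t=1,\dots,T$, consider
$$B_1Y_t=(\gamma I_n+B_2)Y_{t-1}+X_t\beta+\mathbf c_n+\alpha_tl_n+U_t,\qquad f(G)U_t=E_t. \tag{1}$$
Here $B_1$ is invertible, $Y_0$ and $X_t$ are exogenous, and $\mathbf c_n$ and $\alpha_t$ are fixed effects. The entries $\epsilon_{it}$ of $E_t$ are independent, with mean zero and unknown variances. The weights are $G_{ij}=g(d_{ij})$ for $i\ne j$, with the usual normalization $G_{ii}=0$. If the distances are distinct, every hollow symmetric matrix arises from some smooth $g$.

An *operator* is a $C^1$ diffeomorphism $f$ from an open interval $\mathcal I_f\ni0$ onto $(0,\infty)$, with $f(0)=1$. The leading cases are
$$\text{SAR: } f(z)=1-z,\qquad \text{SMA: } f(z)=(1+z)^{-1},\qquad \text{MESS: } f(z)=e^z.$$
The fractional filters $(1-z)^a$, $a\neq0$, are also operators.

**Definition 1.** A *structure* is a pair $(G,\Sigma)$, where $G$ is hollow and symmetric with spectrum in $\mathcal I_f$, and $\Sigma$ is positive diagonal. Its covariance is
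$$\Omega(G,\Sigma)=f(G)^{-1}\Sigma f(G)^{-1}.$$
Two structures are *equivalent* if they have the same covariance. The operator is *identified on* $\mathcal I\subset\mathcal I_f$ if, for every $n$, no two distinct structures whose weights have spectra in $\mathcal I$ are equivalent.

Equivalent structures cannot be separated by any linear or quadratic moment. With Gaussian innovations they give the same distribution of the data. Higher moments may help under non-Gaussianity (Comon, 1994), but model (1) does not assume it.

**Remark 1.** For the MESS, the problem arises only when the weights and the variances are both unknown. If $\Sigma=\sigma^2I_n$, then $-2G$ is the off-diagonal part of $\log\Omega$. If $G$ and $\tilde G$ commute, equivalence gives $M\Sigma M=\tilde\Sigma$ with $M=e^{\tilde G-G}$ positive definite. The only positive definite solution is diagonal, so $\tilde G=G$. This covers $G=\rho W$ with known symmetric $W$, and it covers $n=2$.

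## 3. Identification

### 3.1 The matrix exponential specification

Define
$$\omega(r)=\frac{\sinh r\,(\cosh r-1)}{2r},\qquad r>0.$$
This function increases from $0$ to $\infty$. Let $r_*\approx1.5204$ be the solution of $\omega(r_*)=1$.

**Theorem 3.1.** *Let $(G,\Sigma)$ be a MESS structure and let $\tilde G$ be hollow and symmetric, with $\|G\|_{\rm sp},\|\tilde G\|_{\rm sp}\le r\le r_*$. Put $V=e^{\tilde G}\Omega(G,\Sigma)e^{\tilde G}$. Then*
$$\sum_{i=1}^n\Big(\sqrt{V_{ii}(V^{-1})_{ii}}-1\Big)\ \ge\ (1-\omega(r))^2\|\tilde G-G\|^2+\frac{\|\tilde G-G\|^4}{4n}. \tag{2}$$

The matrix $V$ is the covariance of the residuals obtained by filtering with $\tilde G$, and $V_{ii}(V^{-1})_{ii}$ is the variance inflation factor of unit $i$. The left side of (2) is zero exactly when the residuals are uncorrelated. Wrong weights therefore leave residual correlation, in an amount that no pattern of heteroskedasticity can reduce below the right side. The next theorem shows that the constant $r_*$ cannot be improved.

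**Theorem 3.2.** *The MESS is identified on $[-r,r]$ if and only if $r\le r_*$.*

The simulation design of Gupta, Qu and Zhang (2026) has $\|G\|_{\rm sp}=1/1.2$, which is inside the radius. Their assumptions on the weights themselves allow any fixed bound on the norm.

Our counterexamples for $r$ close to $r_*$ use many units and very unequal variances. Without a norm bound, much less is needed. Call $\max_i\Sigma_{ii}/\min_i\Sigma_{ii}$ the *variance ratio* of a structure.

**Theorem 3.3.** *For the MESS:*

*(i) Every positive definite $\Omega$ is the covariance of some structure. That structure is unique if the condition number of $\Omega$ is at most $e^{2r_*}\approx20.9$.*

*(ii) For $n=3$ there are two distinct equivalent structures, both with variance ratio below $14$ and both satisfying $G_{23}<G_{12}=G_{13}<0$.*

*(iii) For every $R>1$ there are, for some $n$, two distinct equivalent structures with variance ratios below $R$.*

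Part (i) is a condition on the covariance alone, so it requires no prior bound on $G$. Negative MESS weights represent positive spillovers. Part (ii) thus describes an isosceles triangle on which spillovers are positive and weights decay with distance, so these shape restrictions do not restore identification. By part (iii), arbitrarily mild heteroskedasticity is enough to destroy it.

### 3.2 General matrix functions

One might hope to repair the MESS by choosing another nonlinear filter. The following theorem rules this out.

**Theorem 3.4.** *An operator $f$ is identified on its whole domain $\mathcal I_f$ if and only if*
$$f(z)=1+az\quad\text{or}\quad f(z)=(1+az)^{-1}\qquad\text{for some }a\neq0.$$

Sufficiency is essentially the result of Bhattacharjee and Jensen-Butler (2013), and we include a short proof. Necessity is the new part. It comes from the construction that proves sharpness in Theorem 3.2. Pairs of units are arranged along a chain of variance classes, and two long links join the ends of the chain to its middle. This reverses the orientation of the map from structures to covariances, which an injective map cannot do. For the SAR and the SMA, one of the two long links has no effect.

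## 4. Asymptotic properties

We now return to (1), with true weights $G_0$, nonrandom distances and $T\ge2$. The constants in the next two assumptions are fixed and known.

**Assumption 1 (Innovations).** The variances $\sigma_{it}^2$ lie in $[\underline v,\bar v]\subset(0,\infty)$, and $\operatorname E\exp(\epsilon_{it}^2/C_\epsilon)\le2$.

**Assumption 2 (Weights).** The function $g$ vanishes beyond $\bar d$, and on $[0,\bar d]$ it lies in a fixed Hölder ball of order $\varsigma>0$. Each unit has at most $\bar k$ others within distance $\bar d$. The resulting matrix satisfies $\|G\|_{\rm sp}\le r$.

Let $Z_t=\mathbf c_n+\alpha_tl_n+U_t$, and let $\hat Z_t$ be the corresponding residual from any first-stage estimate of $(B_1,B_2,\gamma,\beta)$. Collect these in $n\times T$ matrices $Z$ and $\hat Z$, and put
$$\varrho^2=\frac{\|\hat Z-Z\|^2}{nT},\qquad \hat S=\frac{J_n\hat ZJ_T\hat Z'J_n}{T-1}.$$

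We use the pairwise testing construction of Birgé (2006). Put $\varepsilon=(nT)^{-\varsigma/(2\varsigma+1)}$. Take a maximal $\varepsilon$-separated set, in the supremum norm, of the functions allowed by Assumption 2, and let $\mathcal N$ be the set of their weights matrices. For $G\in\mathcal N$, define the compact convex set
$$\mathcal C(G)=\{J_ne^{-G}\Sigma e^{-G}J_n:\ \Sigma\text{ diagonal},\ \underline vI_n\le\Sigma\le\bar vI_n\}.$$
For each pair $G\ne\tilde G$, fix a closest pair of points $W\in\mathcal C(G)$ and $\tilde W\in\mathcal C(\tilde G)$. Say that $G$ *loses to* $\tilde G$ if $\|\hat S-\tilde W\|\le\|\hat S-W\|$. Let $\operatorname{rad}(G)$ be the largest Frobenius distance from $G$ to a matrix to which it loses, or zero if there is none. The estimator $\hat G$ minimizes $\operatorname{rad}$ over $\mathcal N$.

**Theorem 4.1.** *Consider the MESS, with $n\to\infty$ and $T$ fixed or growing.*

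*(i) If $r<r_*$, then under Assumptions 1 and 2,*
$$n^{-1}\|\hat G-G_0\|^2=O_p\big((nT)^{-2\varsigma/(2\varsigma+1)}+n^{-1}+\varrho+\varrho^2\big).$$

*(ii) If $r>r_*$, there are locations on the real line and two Gaussian models with the following properties. Both have infinitely differentiable weight functions and time-invariant variances, and both satisfy Assumptions 1 and 2 for suitable values of the other constants. They give the same distribution of the data for all $(n,T)$, while their weights satisfy $\liminf_n n^{-1}\|G-\tilde G\|^2>0$. Hence no estimator is consistent under both, even if $(B_1,B_2,\gamma,\beta)$ is known.*

Part (i) gives consistency whenever $\varrho=o_p(1)$. It uses no rank condition on the disturbance channel, and it does not require $\sigma_{it}^2$ to be constant over $i$ or over $t$. The estimator searches over a large set and is meant to show what is attainable. We do not claim that a particular finite list of quadratic moments identifies $G_0$.

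## 5. Conclusion

With unknown symmetric weights and unknown variances, the MESS is identified up to spectral norm $r_*\approx1.5204$ and no further. The SAR and the SMA are the only operators that need no restriction beyond positivity of the filter. The radius is sharp over all numbers of units, all locations and all variances. Its value for a fixed $n$, or under a given cap on the variance ratio, remains open.

## Appendix A. Notations and Definitions

Put $h=f^{-1}$. Changing the sign of $G$ if necessary, we assume $h'>0$. For the MESS, $h=\log$. We write $B=f(G)$, $D=\Sigma^{-1}$ and $Q=\Omega^{-1}=BDB$, and we denote the diagonal entries of $D$ by $D_i$. Given positive definite $Q$ and $D$, the unique positive definite solution of $BDB=Q$ is
$$\mathcal B(Q,D)=D^{-1/2}(D^{1/2}QD^{1/2})^{1/2}D^{-1/2}.$$

The *dual* of $f$ is the operator $1/f(-z)$, whose inverse function is $-h(1/\lambda)$. The map $(G,\Sigma)\mapsto(-G,\Sigma^{-1})$ sends structures for $f$ to structures for its dual and inverts the covariance. It therefore preserves equivalence. The MESS is its own dual.

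We use the following standard facts.

**(F1)** If $h$ is $C^1$, then $B\mapsto h(B)$ is $C^1$ on symmetric matrices. In an eigenbasis of $B$, the derivative $dh_B$ multiplies entry $(a,b)$ by $h_{ab}=(h(\lambda_a)-h(\lambda_b))/(\lambda_a-\lambda_b)$, read as $h'(\lambda_a)$ when $\lambda_a=\lambda_b$. The square root and the logarithm preserve the positive semidefinite order (Bhatia, 1997, Chapter V).

**(F2)** A complex matrix with zero trace is unitarily similar to a hollow matrix (Fillmore, 1969).

**(F3)** If $\Phi$ is an injective $C^1$ map from a convex open subset of $\mathbb R^m$ into $\mathbb R^m$, its Jacobian determinant does not take both signs. To see this, enclose any two regular points in a bounded convex open set $\mathcal V$ whose closure lies in the domain. The set $\Phi(\mathcal V)$ is connected and misses $\Phi(\partial\mathcal V)$, so the Brouwer degree is constant on it. At the image of a regular point, the degree is the sign of the Jacobian.

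**(F4)** Let $\epsilon$ have independent, centered, uniformly sub-Gaussian entries. For every fixed matrix $A$ and $\xi>0$, with probability at least $1-2e^{-\xi}$,
$$|\epsilon'A\epsilon-\operatorname E\epsilon'A\epsilon|\le C(\sqrt\xi\,\|A\|+\xi\|A\|_{\rm sp})$$
(Rudelson and Vershynin, 2013).

**(F5)** A subset of a Hölder ball of order $\varsigma$ on a compact interval that is $\varepsilon$-separated in the supremum norm has log-cardinality at most $C\varepsilon^{-1/\varsigma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

The next definition records how the diagonal of $G$ must move when the variances change and the covariance is held fixed. Hollowness is not imposed.

**Definition A1 (Response matrix).** For positive definite $B$ and positive diagonal $D$, define $K(B,D)$ by
$$K(B,D)x=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\operatorname{diag}h\big(\mathcal B(BDB,\,De^{-2\varepsilon X})\big),\qquad X=\operatorname{Diag}(x).$$
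Let $B=LL'$ be the Cholesky factorization, with $L$ lower triangular and columns $L_j$. Define
$$K_{ij}(B)=\big(dh_B[L_jL_j']\big)_{ii}.$$
For $2\times2$ matrices, put $F(B)=K_{11}(B)+K_{22}(B)-K_{12}(B)-K_{21}(B)$.

**Definition A2 (Layout).** A *layout* partitions a finite set of units in two ways: into *blocks*, and into $p$ nonempty *classes* labelled by consecutive integers. The units of a block belong to different classes and are ordered by class label.

Let $\Pi$ be the unit-by-class indicator matrix, and let $\mathcal S$ be the space of symmetric matrices that are block diagonal. For $G\in\mathcal S$, the vector of *class traces* is $\chi(G)=\Pi'\operatorname{diag}(G)$. We call $G$ *balanced* if $\chi(G)=0$. For $y\in\mathbb R^p$, put
$$D(y)=e^{-2\operatorname{Diag}(\Pi y)},\qquad \mathcal K(G,y)=\Pi'K(f(G),D(y))\Pi.$$
Thus $\mathcal K(G,y)$ is the sum of the response matrices of the blocks, each placed in the rows and columns of its classes. Let $\mathcal K(G)$ be the same sum with $K(B)$ in place of $K(B,D)$.

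A *singleton* with value $z$ is a block of size one with $G=z$. It adds $z$ to its class trace. It adds $f(z)h'(f(z))>0$ to the corresponding diagonal entry of $\mathcal K(G,y)$ and of $\mathcal K(G)$.

## Appendix B. Lemmas and Theorems

### B.1 Key lemmas

For a $2\times2$ matrix $B$ with eigenvalues $\lambda_1>\lambda_2>0$, let $(c,s)$ and $(-s,c)$ be the coordinates of the two unit vectors in an orthonormal eigenbasis. Then $B_{11}=\lambda_1c^2+\lambda_2s^2$.

**Lemma B1.**

*(i) $K(B,D)\to K(B)$ as $D_{i+1}/D_i\to0$ for all $i$.*

*(ii) For $2\times2$ matrices,*
$$K_{12}(B)=\frac{c^2s^2\lambda_1\lambda_2(h_{11}+h_{22}-2h_{12})}{B_{11}},\qquad K_{21}(B)=\frac{c^2s^2(\lambda_1^2h_{11}+\lambda_2^2h_{22}-2\lambda_1\lambda_2h_{12})}{B_{11}}. \tag{B1}$$
*Write $\lambda_1/\lambda_2=e^{2u}$, and let $B[\lambda_1,\lambda_2]$ be such a matrix with $s^2/c^2=e^u$. With $\pi(\lambda)=\lambda h'(\lambda)$,*
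$$F(B[\lambda_1,\lambda_2])=\frac{h(\lambda_1)-h(\lambda_2)}{\sinh u\,\cosh^2(u/2)}-\big(\pi(\lambda_1)+\pi(\lambda_2)\big)\tanh^2(u/2). \tag{B2}$$

*(iii) For $h=\log$ and $2\times2$ matrices, $K(B,D)=\begin{pmatrix}1-\kappa&\kappa\\ \kappa&1-\kappa\end{pmatrix}$ for some $\kappa$. If $D_1/D_2=R$ and $s^2/c^2=\sqrt R$, then*
$$\kappa\to\frac{1+R}{(1+\sqrt R)^2}\qquad\text{as }\lambda_1/\lambda_2\to\infty.$$

*Proof.* (i) Let $\dot B$ be the derivative of $\mathcal B$ in Definition A1, and put $A=B^{-1}\dot B$. Differentiating $BDB=Q$ gives $AD+DA'=2XD$. Hence
$$A_{ii}=x_i,\qquad A_{ji}=-(D_j/D_i)A_{ij}\ \ (i<j),\qquad BA\text{ is symmetric}. \tag{B3}$$
This is a square linear system for $A$. In the limit it says that $A$ is upper triangular with diagonal $x$, and that $BA$ is symmetric.

The limiting system is nonsingular. Indeed, if $x=0$, then $A$ is nilpotent and similar to the symmetric matrix $B^{-1/2}(BA)B^{-1/2}$, so $A=0$. The solutions of (B3) therefore converge to the solution of the limiting system, which is $A=(L')^{-1}XL'$. Thus $\dot B\to LXL'=\sum_jx_jL_jL_j'$.

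(ii) In the eigenbasis, $L_1=(\lambda_1c,\lambda_2s)'/\sqrt{B_{11}}$ and $L_2=\sqrt{\lambda_1\lambda_2/B_{11}}\,(-s,c)'$. Then (F1) gives (B1), together with
$$B_{11}K_{11}=\lambda_1^2h_{11}c^4+\lambda_2^2h_{22}s^4+2\lambda_1\lambda_2h_{12}c^2s^2,\qquad B_{11}K_{22}=\lambda_1\lambda_2(h_{11}s^4+h_{22}c^4+2h_{12}c^2s^2).$$
Combining the four entries,
$$B_{11}F(B)=\big(\pi(\lambda_1)+\pi(\lambda_2)\big)(c^2-s^2)(\lambda_1c^2-\lambda_2s^2)+8\lambda_1\lambda_2h_{12}c^2s^2.$$
When $s^2/c^2=e^u$, we have $B_{11}=\sqrt{\lambda_1\lambda_2}$ and $\lambda_1-\lambda_2=2B_{11}\sinh u$. Also
$$s^2-c^2=\frac{\lambda_1c^2-\lambda_2s^2}{B_{11}}=\tanh(u/2),\qquad 4c^2s^2=\cosh^{-2}(u/2).$$
Substitution gives (B2).

(iii) For $x=l_2$ we have $\dot B=B$, so the rows of $K(B,D)$ sum to one. Also $\operatorname{tr}dh_B[\dot B]=\operatorname{tr}A=x_1+x_2$, so the columns sum to one. This gives the stated form. The solution of (B3) is
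$$A=X+\frac{(x_1-x_2)B_{12}}{D_1B_{11}+D_2B_{22}}\begin{pmatrix}0&D_1\\-D_2&0\end{pmatrix}.$$
Hence $K(B,D)$ is the average of its limits as $D_2/D_1\to0$ and as $D_1/D_2\to0$, with weights proportional to $D_1B_{11}$ and $D_2B_{22}$. Applying (B1) to both orderings of the units gives
$$\kappa=c^2s^2(\lambda_1+\lambda_2-2\lambda_1\lambda_2h_{12})\frac{D_1+D_2}{D_1B_{11}+D_2B_{22}}.$$
As $\lambda_1/\lambda_2\to\infty$, we have $\lambda_2h_{12}\to0$. Therefore $\kappa\to c^2s^2(R+1)/(Rc^2+s^2)$, which is the stated limit. ∎

The next lemma turns a change of orientation into a pair of equivalent structures.

**Lemma B2.** *Fix a layout. Let $\mathcal U$ be a convex open subset of $\{G\in\mathcal S:\chi(G)=0\}\times\mathbb R^p$ on which $G$ has spectrum in $\mathcal I_f$. Suppose $\det\mathcal K(G,y)$ takes both signs on $\mathcal U$.*

*(i) There are $(G,y),(\tilde G,\tilde y)\in\mathcal U$ with $G\ne\tilde G$ and $f(G)D(y)f(G)=f(\tilde G)D(\tilde y)f(\tilde G)$.*

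*(ii) There are two distinct equivalent structures on twice as many units. Their weights have the spectra of $G$ and $\tilde G$, and their variances are the entries of $D(y)^{-1}$ and $D(\tilde y)^{-1}$.*

*Proof.* (i) Put $\Phi(G,y)=f(G)D(y)f(G)$. First let $G$ range over all matrices in $\mathcal S$ with spectrum in $\mathcal I_f$. The map $(G,y)\mapsto(\Phi(G,y),y)$ is a $C^1$ diffeomorphism onto the pairs $(Q,y)$ with $Q\in\mathcal S$ positive definite. Its inverse is given by $G=h(\mathcal B(Q,D(y)))$. Its domain is convex, so its Jacobian has a constant sign.

Compose it with
$$(Q,y)\mapsto\big(Q,\ \chi(h(\mathcal B(Q,D(y))))\big),$$
whose Jacobian determinant is $\det\mathcal K(G,y)$. The composition is $\Psi(G,y)=(\Phi(G,y),\chi(G))$. Up to a fixed sign, the Jacobian of $\Psi$ therefore has the sign of $\det\mathcal K(G,y)$.

The linear map $\chi$ is onto $\mathbb R^p$, so we may use linear coordinates $(G^\circ,\chi)$ on $\mathcal S$, with $G^\circ\in\ker\chi$. The map $\Psi$ preserves the coordinate $\chi$. Its Jacobian therefore equals, up to a fixed sign, that of $\Phi$ with respect to $(G^\circ,y)$. Thus the restriction of $\Phi$ to $\mathcal U$ is a map between spaces of equal dimension whose Jacobian takes both signs. By (F3) it is not injective. Since $\Phi(G,\cdot)$ is injective, the two points have $G\neq\tilde G$.

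(ii) The principal submatrix of $G+\mathrm i\tilde G$ on each class has zero trace. Apply (F2) within each class. This gives a unitary matrix $U=U_1+\mathrm iU_2$ that commutes with $D(y)$ and $D(\tilde y)$ and makes $U^*(G+\mathrm i\tilde G)U$ hollow. The Hermitian matrices $U^*GU$ and $U^*\tilde GU$ have real diagonals, so both are hollow.

The real matrix
$$O=\begin{pmatrix}U_1&-U_2\\U_2&U_1\end{pmatrix}$$
is orthogonal and commutes with $D(y)\oplus D(y)$ and $D(\tilde y)\oplus D(\tilde y)$. The two diagonal blocks of $O'(G\oplus G)O$ equal the real part of $U^*GU$, so this matrix is hollow. The same holds for $\tilde G$. Conjugating two copies of the identity in (i) by $O$ proves equivalence. ∎

The first step of the next proof is the classical link between sign reversal and principal minors (Fiedler and Pták, 1962; Gale and Nikaido, 1965).

**Lemma B3.** *Let $\mathcal I\subset\mathcal I_f$ be an open interval containing $0$. Suppose some layout has a balanced $G$ with spectrum in $\mathcal I$, and a vector $x\ne0$ such that $x_k(\mathcal K(G)x)_k<0$ whenever $x_k\ne0$. Then $f$ is not identified on $\mathcal I$.*

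*Proof.* Let $\mathcal K_0$ be the principal submatrix of $\mathcal K(G)$ on the support of $x$. By hypothesis, $\mathcal K_0+\Lambda$ is singular for some positive diagonal $\Lambda$. Its determinant is $\det\Lambda$ plus a positive combination of the principal minors of $\mathcal K_0$. Hence one of these minors is negative.

Add $\nu$ singletons with value $0$ to every class outside that minor. Balance is preserved. The new $\det\mathcal K(G)$ is a polynomial in $\nu$ with negative leading coefficient, so it is negative for large $\nu$. By Lemma B1(i), $\det\mathcal K(G,y)<0$ when $y_k=ak$ and $a$ is large. On the other hand, $\mathcal K(0,y)=h'(1)\Pi'\Pi$ has positive determinant. Apply Lemma B2 to the convex open set of all balanced matrices with spectrum in $\mathcal I$ and all $y$. ∎

**Lemma B4 (Chain construction).** *Let $\mathcal I\subset\mathcal I_f$ be an open interval containing $0$. Suppose that, among $2\times2$ positive definite matrices $B$ for which $h(B)$ has spectrum in $\mathcal I$, there are:*

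*(a) a finite family $B^{(1)},\dots,B^{(m)}$ with $\sum_j\operatorname{tr}h(B^{(j)})=0$ and $\sum_jF(B^{(j)})<0$;*

*(b) matrices $B^+$ and $B^-$ with $K_{12}(B^+)\ne0$ and $K_{21}(B^-)\ne0$.*

*Then $f$ is not identified on $\mathcal I$.*

*Proof.* Put $K^*=\sum_jK(B^{(j)})$ and $\eta=-\sum_jF(B^{(j)})>0$. Fix $q>1$ such that $(q-1)(|K^*_{12}|+|K^*_{21}|)\le\eta/2$. Fix $\delta>0$ with $[-\delta,\delta]\subset\mathcal I$. For $N\ge2$, take classes $0,\dots,2N$ and set
$$x_k=(-1)^kq^{\min(k,\,2N-k)}.$$
Placing $B$ on classes $(k,k')$, with $k<k'$, means adding a block $h(B)$ whose two units lie in these classes. We build $G$ in three steps.

*Step 1: the chain.* Place $\nu$ copies of the family in (a) on each pair $(k-1,k)$. For $0<k<2N$, the class trace is $\nu\sum_j\operatorname{tr}h(B^{(j)})=0$. The contribution to $(\mathcal K(G)x)_k/x_k$ is
$$\nu\Big(K^*_{11}+K^*_{22}+K^*_{12}\frac{x_{k+1}}{x_k}+K^*_{21}\frac{x_{k-1}}{x_k}\Big)\le-\frac{\nu\eta}2,$$
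because both ratios are within $q-1$ of $-1$.

*Step 2: the long links.* Since $x_{N-1}$ and $x_N$ have opposite signs, we can choose $k_+,k_-\in\{N-1,N\}$ with $K_{12}(B^+)x_{k_+}<0$ and $K_{21}(B^-)x_{k_-}<0$. Place one copy of $B^+$ on $(0,k_+)$ and one copy of $B^-$ on $(k_-,2N)$.

*Step 3: balance.* Only the classes $0,2N,k_+,k_-$ can have a nonzero trace $\chi_k$. Cancel it with $\lceil|\chi_k|/\delta\rceil$ singletons with values in $[-\delta,\delta]$. At $k_\pm$, the number of singletons is bounded independently of $\nu$ and $N$. At the two ends, it is bounded independently of $N$. Each singleton adds a bounded amount to $\mathcal K(G)$.

Recall that $x_0=x_{2N}=1$ and $|x_{k_\pm}|\ge q^{N-1}$. We obtain
$$\frac{(\mathcal K(G)x)_k}{x_k}\le\begin{cases}C_1-\nu\eta/2,&0<k<2N,\\ C_2(\nu)-C_3q^{N-1},&k=0,\,2N.\end{cases}$$
Here $C_3=\min(|K_{12}(B^+)|,|K_{21}(B^-)|)>0$, the constant $C_1$ depends on neither $\nu$ nor $N$, and $C_2(\nu)$ does not depend on $N$. Choose first $\nu$ and then $N$ so that both bounds are negative. Lemma B3 now applies. ∎

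### B.2 Proof of Theorems

*Proof of Theorem 3.1.* Put $H=\tilde G-G$, $M=e^{\tilde G}e^{-G}$ and $\tilde M=(M')^{-1}=e^{-\tilde G}e^{G}$. Then $V=M\Sigma M'$ and $V^{-1}=\tilde M\Sigma^{-1}\tilde M'$. Hence $V_{ii}\ge M_{ii}^2\Sigma_{ii}$ and $(V^{-1})_{ii}\ge\tilde M_{ii}^2/\Sigma_{ii}$. The variances cancel in the product, so
$$\sqrt{V_{ii}(V^{-1})_{ii}}\ge M_{ii}\tilde M_{ii}. \tag{B4}$$

We use the standard expansion in two eigenbases. Let $\tilde Gu_a=\tilde\mu_au_a$ and $Gv_b=\mu_bv_b$, with both bases orthonormal. Put $w_{ab}=u_a'v_b$ and $x_{ab}=\tilde\mu_a-\mu_b\in[-2r,2r]$. For a scalar function $\phi$, define
$$\mathcal T[\phi]=\sum_{a,b}\phi(x_{ab})w_{ab}u_av_b'.$$
Then
$$\operatorname{tr}\mathcal T[\phi]=\sum_{a,b}\phi(x_{ab})w_{ab}^2,\qquad\|\mathcal T[\phi]\|^2=\sum_{a,b}\phi(x_{ab})^2w_{ab}^2.$$
The functions $1,x,e^x,e^{-x}$ give $I_n,H,M,\tilde M$, respectively. In particular,
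$$M_{ii}\tilde M_{ii}=\mathcal T[\cosh]_{ii}^2-\mathcal T[\sinh]_{ii}^2.$$

Let $\zeta=\sum(\cosh x_{ab}-1)w_{ab}^2\ge\|H\|^2/2$. By the Cauchy–Schwarz inequality,
$$\sum_i\mathcal T[\cosh]_{ii}^2\ge\frac{(n+\zeta)^2}{n}\ge n+2\zeta+\frac{\|H\|^4}{4n}.$$
Since $H$ is hollow, subtracting a multiple of it leaves the diagonal of $\mathcal T[\sinh]$ unchanged. With $\theta=1+\omega(r)$, this gives
$$\sum_i\mathcal T[\sinh]_{ii}^2\le\|\mathcal T[\sinh]-\theta H\|^2=\sum_{a,b}(\sinh x_{ab}-\theta x_{ab})^2w_{ab}^2.$$
Consequently,
$$\sum_iM_{ii}\tilde M_{ii}-n\ge\sum_{a,b}\psi(x_{ab})w_{ab}^2+\frac{\|H\|^4}{4n},\qquad \psi(x)=4\sinh^2(x/2)-(\sinh x-\theta x)^2. \tag{B5}$$

The function $\psi$ is even and factors as
$$\psi(x)=\big(\theta x-\sinh x+2\sinh(x/2)\big)\big(\sinh x+2\sinh(x/2)-\theta x\big).$$
The power series of $(\sinh x-2\sinh(x/2))/x$ has nonnegative coefficients, and its value at $x=2r$ is $2\omega(r)$. For $0\le x\le2r$, the first factor is therefore at least $(1-\omega(r))x\ge0$. The second is at least $(2-\theta)x=(1-\omega(r))x$. Thus $\psi(x)\ge(1-\omega(r))^2x^2$ on $[-2r,2r]$. Inequality (2) follows from (B4) and (B5). ∎

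*Proof of Theorem 3.2.* Let $r\le r_*$, and let $(G,\Sigma)$ and $(\tilde G,\tilde\Sigma)$ be equivalent, with spectra in $[-r,r]$. Then $V=\tilde\Sigma$ is diagonal, so the left side of (2) is zero. Hence $G=\tilde G$, and then $\Sigma=\tilde\Sigma$.

Let $r>r_*$. Choose $u\in(r_*,r)$ and $B=B[e^u,e^{-u}]$. Then $\operatorname{tr}\log B=0$, and (B2) gives
$$F(B)=\frac{2u\,(1-\omega(u))}{\sinh u\,\cosh^2(u/2)}<0.$$
By (B1), $K_{12}(B)=K_{21}(B)=2c^2s^2(\cosh u-u/\sinh u)>0$. Lemma B4 applies on $(-r,r)$, with this one matrix in both (a) and (b). ∎

*Proof of Theorem 3.3.* (i) Let $a$ and $b$ be the smallest and largest eigenvalues of $Q=\Omega^{-1}$. For $y\in\mathbb R^n$, put $Y=\operatorname{Diag}(y)$ and $B(y)=\mathcal B(Q,e^{-2Y})$. Monotonicity of the square root gives $\sqrt a\,e^Y\le B(y)\le\sqrt b\,e^Y$. Monotonicity of the logarithm then gives
$$\tfrac12(\log a)I_n\le\log B(y)-Y\le\tfrac12(\log b)I_n. \tag{B6}$$
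The continuous map $y\mapsto y-\operatorname{diag}\log B(y)$ thus takes values in the cube $[-\frac12\log b,-\frac12\log a]^n$. By Brouwer's theorem it has a fixed point.

Fixed points correspond exactly to structures $(\log B(y),e^{2Y})$ with covariance $\Omega$. Each lies in the cube, so (B6) gives $\|\log B(y)\|_{\rm sp}\le\frac12\log(b/a)$. If $b/a\le e^{2r_*}$, uniqueness follows from Theorem 3.2.

(ii) Take blocks $\{1,2\},\{3\}$ and classes $\{1\},\{2,3\}$. The balanced matrices are
$$G=\begin{pmatrix}0&a\\a&b\end{pmatrix}\oplus(-b).$$
Let $\mathcal U$ be defined by $0<a<b$ and $1<D_1/D_2<14$. It is convex and open in $(a,b,y)$. By Lemma B1(iii),
$$\det\mathcal K(G,y)=(1-\kappa)(2-\kappa)-\kappa^2=2-3\kappa,$$
which is positive near $G=0$.

Now choose $D_1/D_2=R\in(7+4\sqrt3,14)$ and $s^2/c^2=\sqrt R$, with $cs<0$. Set $\log\lambda_1=s^2\vartheta$ and $\log\lambda_2=-c^2\vartheta$, where $\vartheta>0$. This gives $G_{11}=0$, $a=|cs|\vartheta$ and $b=(s^2-c^2)\vartheta>a$, so the point lies in $\mathcal U$. As $\vartheta\to\infty$, we have $\kappa\to(1+R)/(1+\sqrt R)^2>2/3$. Lemma B2(i) now gives two points of $\mathcal U$ with the same $Q$.

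Conjugate both by $1\oplus2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. The variances are unchanged, and the weights become hollow, with $G_{12}=G_{13}=a/\sqrt2$ and $G_{23}=b$. Duality reverses their signs and preserves the variance ratios.

(iii) Fix $R'\in(1,R)$ and use two classes with $D_1/D_2=R'$. Since $(1+R')/(1+\sqrt{R'})^2>1/2$, Lemma B1(iii) provides a block with $\kappa>1/2$. Take $\nu$ copies of it, and balance each class with one singleton. Then $\mathcal K(G,y)=\nu K(B,D)+I_2$, whose determinant is
$$(1+\nu)\big(1+\nu(1-2\kappa)\big).$$
This is negative for large $\nu$, whereas the determinant at $G=0$ is positive. Apply Lemma B2 to all balanced $G$ and all $y$ with $|y_1-y_2|<\frac12\log R$. ∎

*Proof of Theorem 3.4.* *Sufficiency.* By duality it is enough to treat $f(z)=1+az$. We use a trace identity familiar from the optimal coupling of Gaussian vectors; compare Olkin and Pukelsheim (1982). Suppose $Q=BDB=\tilde B\tilde D\tilde B$. The matrix $H=B-\tilde B$ is hollow, so
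$$\operatorname{tr}Q(\tilde B^{-1}-B^{-1})=\operatorname{tr}D(H\tilde B^{-1}H+H)=\operatorname{tr}DH\tilde B^{-1}H.$$
Exchange the two structures and add. This gives $\operatorname{tr}DH\tilde B^{-1}H+\operatorname{tr}\tilde DHB^{-1}H=0$, and hence $H=0$.

*Necessity.* We proceed in three steps.

*Step 1: condition (a) of Lemma B4 holds on $\mathcal I_f$ for every operator.* Let $z_0=\sup\{z:\pm z\in\mathcal I_f\}$. For $0<z<z_0$, put
$$\lambda_\pm=f(\pm z),\qquad u(z)=\tfrac12\log(\lambda_+/\lambda_-),\qquad B_z=B[\lambda_+,\lambda_-].$$
Then $\operatorname{tr}h(B_z)=0$. Since $f$ maps onto $(0,\infty)$, we have $u(z)\to\infty$ as $z\uparrow z_0$.

Suppose first that $z_0=\infty$, and that $F(B_z)\ge0$ for all $z$. Then (B2) gives
$$u'(z)=\frac1{2\pi(\lambda_+)}+\frac1{2\pi(\lambda_-)}\ge\frac2{\pi(\lambda_+)+\pi(\lambda_-)}\ge\frac{\sinh u\,\sinh^2(u/2)}{z}.$$
It follows that
$$\int_1^\infty\frac{dz}z\le\int_{u(1)}^\infty\frac{du}{\sinh u\,\sinh^2(u/2)}<\infty,$$
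a contradiction. Hence some $B_z$ satisfies (a).

Suppose next that $z_0<\infty$ and one of $\pm z_0$ belongs to $\mathcal I_f$. As $z\uparrow z_0$, the first term of (B2) tends to zero, while one of $\pi(\lambda_\pm)$ has a positive limit. Hence $F(B_z)<0$ for $z$ near $z_0$.

In the remaining case, $\mathcal I_f=(-z_0,z_0)$ is bounded, so $\lambda_+\to\infty$ and $\lambda_-\to0$. Use the two matrices $B[\lambda_+,1]$ and $B[1,\lambda_-]$. Their values of $\operatorname{tr}h(B)$ are $z$ and $-z$. By (B2), each has $\limsup F\le-\pi(1)<0$.

*Step 2: condition (b) holds unless $h$ or its dual is a polynomial of degree at most two.* If $K_{12}$ vanishes identically, then (B1) gives
$$h'(\lambda)+h'(\mu)=2\,\frac{h(\lambda)-h(\mu)}{\lambda-\mu}\qquad(\lambda>\mu>0).$$
For fixed $\mu$, this is a linear differential equation on $(\mu,\infty)$. Its solutions are $h(\mu)+h'(\mu)(\lambda-\mu)+C(\lambda-\mu)^2$. Since $\mu$ is arbitrary, $h$ is a polynomial of degree at most two on $(0,\infty)$. If $K_{21}$ vanishes identically, (B1) gives the same equation for $-h(1/\lambda)$.

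*Step 3: the quadratic case.* By Steps 1 and 2, Lemma B4 and duality, it remains to consider
$$h(\lambda)=a(\lambda^2-1)+b(\lambda-1).$$
Here $a,b\ge0$, because $h'>0$. If $a=0$, then $f$ is affine. Suppose $a>0$, and choose $\vartheta>0$ such that $a(6\vartheta^2-1)+b(2\vartheta-1)=0$. Put
$$B=LL',\qquad L=\sqrt\vartheta\begin{pmatrix}1&0&0\\1&1&0\\-1-v&v&1\end{pmatrix}.$$
The second column of $B$ is $\vartheta(1,2,-1)'$, so $h(B)_{22}=0$ for every $v$. Since $dh_B[Y]=a(BY+YB)+bY$,
$$K_{22}(B)=2a\vartheta^2(2-v)+b\vartheta,$$
which is negative for large $v$. Place this block on three classes, and balance the first and third with singletons. Lemma B3 with $x=(0,1,0)'$ shows that $f$ is not identified on $\mathcal I_f$. ∎

*Proof of Theorem 4.1.* (i) Below, $C$ depends only on the constants in Assumptions 1 and 2.

*Step 1: separation.* Let $\Omega$ and $\tilde\Omega$ be the covariances of structures $(G,\Sigma)$ and $(\tilde G,\tilde\Sigma)$ with weights of spectral norm at most $r$ and variances in $[\underline v,\bar v]$. Split $V=e^{\tilde G}\Omega e^{\tilde G}$ into its diagonal part $V_0$ and its hollow part $V_1$. Both $V$ and $V_0$ are at least $\underline ve^{-4r}I_n$. Also $\|V_1\|\le\|V-\tilde\Sigma\|\le e^{2r}\|\Omega-\tilde\Omega\|$. Since $\operatorname{tr}(V_1V_0^{-1})=0$,
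$$\sum_i\big(V_{ii}(V^{-1})_{ii}-1\big)=-\operatorname{tr}(V_1V^{-1})=\operatorname{tr}(V_1V_0^{-1}V_1V^{-1})\le C\|\Omega-\tilde\Omega\|^2.$$
Theorem 3.1 and the inequality $\sqrt a-1\le(a-1)/2$ now give $\|G-\tilde G\|\le C\|\Omega-\tilde\Omega\|$.

The matrix $(\Omega-\tilde\Omega)-J_n(\Omega-\tilde\Omega)J_n$ has rank at most two and bounded spectral norm. Hence
$$\|G-\tilde G\|\le C\big(1+\operatorname{dist}(\mathcal C(G),\mathcal C(\tilde G))\big). \tag{B7}$$

*Step 2: the comparisons.* Define $S$ like $\hat S$, with $Z$ in place of $\hat Z$. The fixed effects cancel, and $\operatorname ES=J_ne^{-G_0}\bar\Sigma e^{-G_0}J_n$, where $\bar\Sigma_{ii}=T^{-1}\sum_t\sigma_{it}^2$. Choose $G_*\in\mathcal N$ with $\|G_*-G_0\|^2\le\bar kn\varepsilon^2$. Put $W_*=J_ne^{-G_*}\bar\Sigma e^{-G_*}J_n\in\mathcal C(G_*)$. By (F1), $\|\operatorname ES-W_*\|\le C\sqrt n\,\varepsilon$.

For $G\in\mathcal N\setminus\{G_*\}$, write the chosen closest pair as $W\in\mathcal C(G_*)$ and $W+P\in\mathcal C(G)$. The matrix $P$ is nonrandom, and $\|P\|_{\rm sp}\le C$. Since $W$ is the projection of $W+P$ on a convex set, $\langle P,W_*-W\rangle\le0$. If $G_*$ loses to $G$, then
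$$\tfrac12\|P\|^2\le\langle P,\hat S-W\rangle\le C\|\hat S-S\|_*+\langle P,S-\operatorname ES\rangle+C\sqrt n\,\varepsilon\|P\|. \tag{B8}$$

The variable $\langle P,S\rangle$ is a quadratic form in the innovations, with matrix
$$(T-1)^{-1}J_T\otimes e^{-G_0}J_nPJ_ne^{-G_0}.$$
Its Frobenius norm is at most $C\|P\|/\sqrt T$, and its spectral norm is at most $C/T$. Put $\xi=\log|\mathcal N|+nT\varepsilon^2$. By (F5), $\xi\le CnT\varepsilon^2$. By (F4) and a union bound, with probability at least $1-2e^{-nT\varepsilon^2}\to1$,
$$\langle P,S-\operatorname ES\rangle\le C(\sqrt n\,\varepsilon\|P\|+n\varepsilon^2)\qquad\text{for all }G.$$
On this event, (B7) and (B8) give
$$\operatorname{rad}(G_*)^2\le C\big(1+n\varepsilon^2+\|\hat S-S\|_*\big).$$

*Step 3: conclusion.* If $\hat G\ne G_*$, one of them loses to the other. Hence
$$\|\hat G-G_*\|\le\max(\operatorname{rad}(\hat G),\operatorname{rad}(G_*))=\operatorname{rad}(G_*).$$
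Finally, $\|J_nZJ_T\|^2=O_p(nT)$, so
$$\|\hat S-S\|_*\le\frac{2\|J_nZJ_T\|\,\|\hat Z-Z\|+\|\hat Z-Z\|^2}{T-1}=O_p\big(n(\varrho+\varrho^2)\big).$$
Combining these bounds and dividing by $n$ proves (i).

(ii) Theorem 3.2 gives two distinct equivalent structures of some size $m$, with spectral norms at most $r$. Put their units at $2,4,\dots,2^m$ on the real line, so that all pairwise distances are distinct. Choose infinitely differentiable $g$ and $\tilde g$, supported in $(0,2^m)$, that interpolate the two weights matrices.

For sample size $n$, use $\lfloor n/m\rfloor$ copies of this cluster, translated by multiples of $2^{m+2}$. Isolate the remaining units and give them variance one. Assumptions 1 and 2 hold with fixed constants. The two covariance matrices agree for every $n$. With independent Gaussian innovations and common values of the other parameters in (1), the two distributions of the data therefore agree. Since $\|G-\tilde G\|^2$ is a fixed positive multiple of $\lfloor n/m\rfloor$, the claim follows. ∎
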